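\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Controllable Monotone Boolean Networks with a Bounded Number of Inputs are Nearly Switched Shift Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controllable conjunctive Boolean network is known to consist of almost decoupled shift registers. We show that monotonicity alone forces an approximate, switched form of this structure. Consider a controllable network with $n$ state-variables, a fixed number $m$ of inputs, and arbitrary monotone update functions. As $n\to\infty$, there are $2^{o(n)}$ shift-register wirings such that, for almost every target state, each transition into it follows one of these wirings in all but $o(n)$ coordinates. The same holds for monotone functions of in-degree at most $k$ when $m=o(n/k^7)$, and, allowing negated wires, for nested canalyzing functions of any in-degree when $m=o(n)$. It can fail for monotone networks with $O(\log\log n)$ inputs. For monotone or nested canalyzing networks with bounded in- and out-degrees, we also obtain a linear-time constant-factor approximation for minimal controllability.
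\end{abstract}

\section{Introduction}
In a large network one can usually actuate only a small part of the nodes, and it is important to know when this suffices to drive the state anywhere. For linear dynamics there is a well-developed theory of this question~\cite{liu,olsh}. Much less is known for Boolean networks~(BNs), a standard model of gene regulation. Even deciding whether one given state can be steered to another is NP-hard~\cite{akutsu}, so attention has turned to restricted classes of update functions.

Two classes are prominent in biological modeling: nested canalyzing functions~(NCFs)~\cite{kauffman}, and monotone functions, which describe cooperative interactions~\cite{sontag}. The AND function belongs to both. Weiss, Margaliot and Even~\cite{wme} studied the following problem for conjunctive networks, in which every update function is an AND.

\begin{problem}\label{prob:min}
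A BN has $n$ state-variables~(SVs) with update functions $f_1,\dots,f_n$. Find a smallest non-empty set $\I\subseteq\{1,\dots,n\}$ for which the Boolean control network~(BCN)
\begin{align}\label{eq:bcn}
x_i(t+1)&=u_i(t), & i&\in\I,\nonumber\\
x_i(t+1)&=f_i(x(t)), & i&\notin\I,
\end{align}
is controllable, that is, can be steered from every state to every other state.
\end{problem}

They proved that this problem is NP-hard and asked for approximation algorithms. They also found out what controllable conjunctive networks look like. The dependency graph is acyclic and splits into paths, each fed by an input, and only the last node of a path may act outside it. When these last nodes equal one, the network is a bank of shift registers. For related criteria, see~\cite{gao}.

Is the shift register a peculiarity of AND, or is it the only way in which a cooperative or canalyzing network can be controlled from few nodes? Some assumption on the functions is needed, as a network of two-input XOR gates may be controllable from a single node~\cite{fok}. Also, the answer can no longer be read off the dependency graph in the same way.

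\begin{example}\label{ex:two}
Let $a,b,c$ be directly controlled SVs, and let
\[
z_i(t+1)=\big(a(t)\wedge z_{i-1}(t)\big)\vee\big(b(t)\wedge z_{i+1}(t)\big),\qquad i=1,\dots,p,
\]
where $z_0$ and $z_{p+1}$ stand for $c$. Every $z_i$ lies on a cycle, yet this monotone network is controllable. It shifts to the right when $(a,b)=(1,0)$ and to the left when $(a,b)=(0,1)$. The other two values of $(a,b)$ lead to an exponentially small fraction of the states.
\end{example}

This suggests allowing the network to switch between wirings. Informally, we call a BCN a \emph{switched shift register} if there is a subexponential family of wirings such that almost every state can be entered only by following one of them, up to errors in a small fraction of the coordinates (see Definition~\ref{def:ssr}). Writing $m=|\I|$, we prove the following.
\begin{enumerate}
\item For fixed $m$ and large $n$, every controllable monotone BCN is a switched shift register. No restriction is placed on the degrees or on the complexity of the update functions. This is the main result.
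\item The conclusion extends to $m=o(n/k^7)$ for monotone functions of in-degree at most~$k$, and to $m=o(n)$ for NCFs of any in-degree, with negated wires allowed.
\item There are controllable monotone BCNs with $m=O(\log\log n)$ for which it fails at almost every target.
\item For monotone networks and for NCF networks with bounded in- and out-degrees, Problem~\ref{prob:min} can be solved up to a constant factor in linear time, from the dependency graph alone.
\end{enumerate}
The first two results are necessary conditions for controllability. We do not determine what happens to general monotone networks between bounded $m$ and $m$ of order $\log\log n$.

The case $m=0$ corresponds to the classical fact that a monotone bijection of the cube permutes the coordinates (see, e.g.,~\cite{gadouleau,guo}). The closest earlier result that we know is due to Just and Enciso~\cite{just}. They showed that a network with bounded in- and out-degrees and a very long periodic orbit consists mostly of copying nodes, provided that its other rules are biased. This covers canalyzing rules of bounded degree, and our treatment of NCFs uses the same bias. As they point out, balanced monotone rules such as majority fall outside this assumption. Sun, Ching and Akutsu~\cite{sun} bounded the number of control nodes in several classes of regular networks. Recently, Fok, Wong and Ching~\cite{fok} proved that regular majority networks of fixed degree at least three need $\Omega(n)$ control nodes. They used surjectivity of the transition map and positive correlation of overlapping gates, and we use both ideas. The arguments in these papers are local and depend on degree bounds. The main difficulty here is that every node may depend on the whole state.

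Section~\ref{sec:pre} collects definitions and standard inequalities. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
Except in Section~\ref{sec:counter}, Boolean values are written as $\pm1$. Let $[n]=\{1,\dots,n\}$, let $\dist$ denote Hamming distance, and let $x^j$ be $x$ with coordinate $j$ flipped. A map is \emph{monotone} if it preserves the coordinatewise order. A \emph{literal} is a function $x_j$ or $-x_j$. An \emph{NCF} inspects its variables in a fixed order, returns a prescribed output at the first variable that takes its prescribed (canalyzing) value, and returns a default output if there is no such variable. We count constants as NCFs, so the class is closed under fixing variables. The \emph{dependency graph} has an arc $j\to i$ when $f_i$ depends on $x_j$.

For the BCN~\eqref{eq:bcn}, put $m=|\I|\ge1$, $V=[n]\setminus\I$, $p=n-m$, and
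\[
F=(f_i)_{i\in V}:\{\pm1\}^n\to\{\pm1\}^V .
\]
Elements of $\{\pm1\}^V$ are called \emph{targets}, and $x$ is a \emph{predecessor} of the target $F(x)$. If the BCN is controllable then $F$ is onto.

A \emph{wiring} is a map $w:\{\pm1\}^n\to\{\pm1\}^V$ whose coordinates are literals of distinct variables. It is \emph{positive} if no literal is negated. When $F$ is a wiring, \eqref{eq:bcn} is a disjoint union of shift registers: $m$ of them are fed by the inputs, and the rest are circular.

\begin{definition}\label{def:ssr}
The BCN~\eqref{eq:bcn} is an \emph{$\eps$-switched shift register} if $F$ is onto and there is a family $\Pi$ of at most $2^{\eps n}$ wirings with the following property. For all but at most $\eps2^p$ targets $y$, every predecessor $x$ of $y$ satisfies $\dist(y,w(x))\le\eps n$ for some $w\in\Pi$.
\end{definition}

We use the following facts, in which $x$ is uniform on the cube; see~\cite{odonnell}. Write $\hat g(j)=\E[g(x)x_j]$. If $g$ is real-valued and monotone then $2\hat g(j)=\E|g(x)-g(x^j)|$, so
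\begin{equation}\label{eq:inf}
\sum_j\E|g(x)-g(x^j)|\le2\sqrt n\,\max|g| .
\end{equation}
If $g,h$ are monotone and Boolean, $J\subseteq[n]$ and $j\in[n]$, then
\begin{align}
\Var g&\le\Var\E[g\mid x_J]+\sum_{l\notin J}\hat g(l),\label{eq:poin}\\
\Cov(g,h)&\ge\hat g(j)\hat h(j).\label{eq:harris}
\end{align}
These follow from the Poincar\'e inequality and from Harris' inequality~\cite{harris}, after conditioning on $x_J$ and on $x_j$, respectively. If $B$ is an event of probability $\mu$, and $S$ contains each index independently with probability $s$, then hypercontractivity gives
\begin{equation}\label{eq:hyper}
\E\big[\Pr(B\mid S,x_S)^2\big]\le\mu^{2/(1+s)} .
\end{equation}

Entropy $H$ and mutual information $I$ are measured in nats. A random sign with mean $v$ has entropy $\ln2-\psi(v)$, where $\psi$ is convex and
\begin{equation}\label{eq:psi}
v^2/2\le\psi(v)\le v^2/2+v^4 .
\end{equation}
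By Marton's inequality~\cite{marton}, any random $Y\in\{\pm1\}^p$ can be coupled with a uniform $Y'$ so that
\begin{equation}\label{eq:marton}
\E\dist(Y,Y')\le\sqrt{p\,(p\ln2-H(Y))/2}.
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{A Necessary Condition for Controllability}
\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are $c(\eps)>0$ and numbers $n_0(m,\eps)$ with the following property. Suppose that \eqref{eq:bcn} is controllable, or only that $F$ is onto. Then it is an $\eps$-switched shift register in each of these cases:
\begin{enumerate}
\item[(a)] the update functions are NCFs, and $m\le c(\eps)n$;
\item[(b)] they are monotone, each depends on at most $k$ variables, and $m\le c(\eps)n/k^7$;
\item[(c)] they are monotone, and $n\ge n_0(m,\eps)$.
\end{enumerate}
In cases (b) and (c) the wirings can be taken positive.
\end{theorem}

We first reduce the theorem to finding a single wiring. Say that $w$ \emph{explains} $x$ if $\dist(F(x),w(x))\le\eps n$. Call a set of states $A$ \emph{admissible} if $F$ is injective on $A$ and $|A|\ge\eps2^p$.

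\begin{lemma}\label{lem:greedy}
Suppose that $F$ is onto, and that for every admissible $A$ some (positive) wiring explains at least $2^{(1-\eps)n}$ states of $A$. Then the BCN is an $\eps$-switched shift register (with positive wirings).
\end{lemma}

{\sl Proof of Lemma~\ref{lem:greedy}.}
Start with $\Pi=\emptyset$. While more than $\eps2^p$ targets have a predecessor that no member of $\Pi$ explains, choose one such predecessor for each of them. This gives an admissible set, and we add its wiring to $\Pi$. Each round explains at least $2^{(1-\eps)n}$ new states, so there are at most $2^{\eps n}$ rounds.~\IEEEQED

\subsection{Nested Canalyzing and Sparse Monotone Networks}
In cases (a) and (b) the wiring is selected by fixing a few SVs. The maximal choice of a subcube in the next proof is a standard device~\cite{goos}.

\begin{lemma}\label{lem:cube}
Let $F$ be injective on $A$, where $|A|\ge2^{n-\Delta}$ (so $\Delta\ge m$). Let $r\ge1$ and $0<\delta\le1/10$. There are a subcube $C$ with $q\le\Delta r/\delta$ fixed variables and $|A\cap C|\ge2^{n-q-\Delta}$, and a set $V'\subseteq V$ with $|V\setminus V'|\le8\Delta r/\delta^3$, such that for $X$ uniform on $A\cap C$ and $Y=F(X)$:
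\begin{enumerate}
\item[(i)] any $r$ or fewer free coordinates of $X$ are jointly within total variation distance $\delta$ of uniform;
\item[(ii)] $|\E Y_i|<\delta$ and $|\E Y_iY_l|<\delta$ for all distinct $i,l\in V'$.
\end{enumerate}
\end{lemma}

{\sl Proof of Lemma~\ref{lem:cube}.}
Choose $C$ to maximize $\log_2(|A\cap C|/|C|)-q\delta/r$. Comparison with the whole cube gives the bounds on $q$ and $|A\cap C|$. By maximality, a pattern on $r'\le r$ free coordinates has probability at most $2^{\delta-r'}\le(1+\delta)2^{-r'}$. This proves~(i).

Take a maximal disjoint family of singletons and pairs that violate~(ii), and delete them from $V$ to get $V'$. By~\eqref{eq:psi}, the entropy of $Y$ on each of them is at least $\delta^2/2$ below its maximum. Since $H(Y)\ge(p-q-\Delta)\ln2$, subadditivity shows that the family has at most $2(q+\Delta)/\delta^2\le4\Delta r/\delta^3$ members.~\IEEEQED

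\begin{lemma}\label{lem:lit}
In the setting of Lemma~\ref{lem:cube}, assume either that the $f_i$ are NCFs, or that they are monotone with in-degree at most $k$, that $r=2k$, and that $\delta\le1/(10k^2)$. Then all but at most $17\Delta r/\delta^3$ indices $i\in V$ can be assigned literals $\ell_i$ of distinct free variables, such that $\Pr(Y_i\ne\ell_i(X))$ is at most $2\delta$ in the first case and at most $2k\sqrt\delta$ in the second. In the second case the literals are positive. In either case, if the in-degrees are at most $k$, $r=2k$ and $\delta=4^{-k}/10$, then $f_i=\ell_i$ on all of $C$ for these indices.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:lit}.}
For $i\in V'$ let $g_i$ be the restriction of $f_i$ to $C$. It is not constant, by~(ii).

If $g_i$ is an NCF then, for some free variable, $x_j=a$ implies $g_i=b$. Put $\ell_i=abx_j$. Then
\[
\Pr(Y_i\ne\ell_i(X))=\Pr(Y_i=b)-\Pr(X_j=a)\le2\delta .
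\]
Two indices with the same $j$ would have $|\E Y_iY_l|\ge1-8\delta>\delta$, so the variables are distinct. Under the hypotheses of the last assertion, (i) shows that $g_i$ and $\ell_i$ differ on at most a fraction $3\delta<2^{-k}$ of $C$, and hence nowhere.

In the monotone case, (i) and (ii) give $|\E g_i|\le3\delta$ and $\Cov(g_i,g_l)\le3\delta+9\delta^2\le4\delta$ under the uniform measure on $C$. By~\eqref{eq:harris}, the sets $J_i=\{j:\hat g_i(j)>2\sqrt\delta\}$ are pairwise disjoint. By~\eqref{eq:poin},
\begin{equation}\label{eq:var}
\Var\E[g_i\mid x_{J_i}]\ge1-9\delta^2-2k\sqrt\delta>0 .
\end{equation}
Thus no $J_i$ is empty, and at most $n-|V'|$ of them have more than one element. This gives the stated number of exceptions. If $J_i=\{j\}$, put $\ell_i=x_j$. The left side of~\eqref{eq:var} is then $\hat g_i(j)^2\le\hat g_i(j)$, so
\[
\Pr(Y_i\ne X_j)\le\delta+(1-\hat g_i(j))/2\le2k\sqrt\delta .
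\]
Finally, every variable on which $g_i$ depends has $\hat g_i(j)\ge2^{1-k}$. For $\delta=4^{-k}/10$ all these variables lie in $J_i$, so $g_i=x_j$.~\IEEEQED

{\sl Proof of Thm.~\ref{thm:main}(a),(b).}
Let $A$ be admissible, and put $\Delta=m+\log_2(1/\eps)$. Take $r=1$, $\delta=\eps/10$ in case~(a), and $r=2k$, $\delta=(\eps/(8k))^2$ in case~(b). If $c(\eps)$ is small enough then $17\Delta r/\delta^3\le\eps n/4$. Complete the literals of Lemma~\ref{lem:lit} to a wiring $w$ by adding positive literals. Then $\E\dist(Y,w(X))\le\eps n/2$, so $w$ explains at least $|A\cap C|/2\ge2^{(1-\eps)n}$ states of $A$. Now apply Lemma~\ref{lem:greedy}.~\IEEEQED

Choosing one predecessor of each target gives a set $A$ with $\Delta=m$. The last assertion of Lemma~\ref{lem:lit} then yields an exact statement.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0\ge1$ such that the following holds. Let \eqref{eq:bcn} be controllable, with in-degrees at most $k$, and with update functions that are all monotone or all NCFs. Then one can fix the values of at most $C_0^km$ variables so that all but at most $C_0^km$ of the functions $f_i$, $i\in V$, become literals of distinct variables.
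\end{theorem}

\subsection{Arbitrary Monotone Networks}
We turn to case~(c). Fix $m$ and $\eps$, and consider any sequence of monotone maps $F$ and admissible sets $A$ with $n\to\infty$. All asymptotic notation refers to this sequence, and constants may depend on $m$ and $\eps$. By Lemma~\ref{lem:greedy}, it suffices to find, for all large $n$ in the sequence, a positive wiring that explains $2^{(1-\eps)n}$ states of $A$.

The plan is to reveal a random state one coordinate at a time. A nonnegative vector $a_j$ will predict which outputs react to coordinate $j$. We show that $\sum_ja_ja_j^\top$ acts like the identity against every bounded test matrix of small entropy, and that the large entries of the $a_j$ can be located using little entropy. Off-diagonal terms cannot cancel, because they are nonnegative. It will follow that a typical $a_j$ points to a single output.

We begin by passing to a set on which $F$ is well behaved.

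\begin{lemma}\label{lem:W}
There are a set $W$ with $|A\cap W|=\Omega(2^n)$, a constant $\Lambda$, and a number $D$ with $\ln^2n\le D\le n^{1/28}$, such that the following holds. Let $X$ be uniform on $W$, and $Y=F(X)$. Put $s_j=\dist(Y,F(X^j))$ if $X^j\in W$, and $s_j=\infty$ otherwise. Then $H(Y)\ge n\ln2-O(\sqrt n)$, and
\begin{align}
\sum_j\E[s_j;\,s_j\le D]&\le\Lambda n,\label{eq:short}\\
\sum_j\E[s_j;\,D<s_j\le D^7]&=o(n),\qquad \sum_j\Pr(s_j>D^7)=O(n/D^7).\label{eq:gap}
\end{align}
\end{lemma}

{\sl Proof of Lemma~\ref{lem:W}.}
Let $\phi=\sum_{i\in V}f_i$, $\lambda=2/\sqrt\eps$, and $W_0=\{x:|\phi(x)|\le\lambda\sqrt n\}$. Since $F$ is injective on $A$, Chebyshev's inequality gives $|A\setminus W_0|\le\eps2^p/4$. Monotonicity gives $|\phi(x)-\phi(x^j)|=2\dist(F(x),F(x^j))$. Applying~\eqref{eq:inf} to $\phi$ truncated at $\pm\lambda\sqrt n$, we get
\begin{equation}\label{eq:stretch}
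\sum_{(x,j):\ x,x^j\in W_0}\dist(F(x),F(x^j))\le\lambda n2^n .
\end{equation}
As $W_0$ is the difference of two monotone sets, \eqref{eq:inf} also shows that $O(\sqrt n\,2^n)$ edges of the cube leave $W_0$.

Let $Q$ be the set of targets with more than $2^{\sqrt n}$ predecessors. Then $|Q|\le2^{n-\sqrt n}$, so only $o(2^p)$ targets are within distance $n^{1/4}$ of $Q$. For an integer $0\le r\le n^{1/4}$, consider
\[
W=\{x\in W_0:\dist(F(x),Q)>r\},
\]
with $W=W_0$ if $Q$ is empty. Then $|A\cap W|=\Omega(2^n)$. The entropy bound holds because $F$ is at most $2^{\sqrt n}$-to-one on $W$. An edge inside $W_0$ whose endpoints have images at distance $s$ leaves $W$ for at most $s$ values of $r$. By~\eqref{eq:stretch}, we can therefore choose $r$ so that
\[
\sum_j\Pr(s_j=\infty)=O(n^{3/4}),\qquad \sum_j\E[s_j;\,s_j<\infty]\le\Lambda n
\]
for a constant $\Lambda$. Now consider the values $D=(\ln n)^{2\cdot7^u}\le n^{1/28}$, $u=0,1,\dots$. Their number tends to infinity and the intervals $(D,D^7]$ are disjoint, so one of them satisfies the first bound in~\eqref{eq:gap}. The second follows from Markov's inequality and $n^{3/4}\le n/D^7$.~\IEEEQED

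Define $b_j=(b_{ij})_{i\in V}\in\{0,1\}^V$ by setting $b_{ij}=1$ if $s_j\le D$ and $f_i(X)\ne f_i(X^j)$. By monotonicity,
\begin{equation}\label{eq:mono}
Y-F(X^j)=2X_jb_j\quad\text{when }s_j\le D .
\end{equation}
In particular, $b_{ij}=1$ implies $Y_i=X_j$.

Put $\tau=D^{-3}$. Let $T\subseteq V$ contain each index with probability $\tau$, and let $t_1,\dots,t_n$ be uniform in $[0,1]$. All these choices are independent of each other and of $X$, and we denote them together by $\omega$. Let $S(t)=\{l:t_l<t\}$. Let $\F_t$ be the $\sigma$-field generated by $(\omega,Y_T,X_{S(t)})$, and $\F^j$ the one generated by $(\omega,Y_T,X_{S(t_j)})$. Define
\[
a_j=(a_{ij})_{i\in V}=\E[b_j\mid\F^j].
\]
Then $0\le a_{ij}\le1$, $\sum_ia_{ij}\le D$, and $\E\sum_{i,j}a_{ij}\le\Lambda n$. Revealing a sparse random set of coordinates to remove hidden global dependence is a known technique~\cite{montanari}. Here $Y_T$ helps to identify the wiring in use.

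\begin{proposition}\label{prop:energy}
$\sum_j\E\|a_j\|^2\ge n-o(n)$, where $\|\cdot\|$ is the Euclidean norm.
\end{proposition}

{\sl Proof of Prop.~\ref{prop:energy}.}
Let $Z_i=Y_i$ for $i\in T$, and let the other $Z_i$, $i\in V$, be fresh fair signs. Given $X$ but not $T$, the $Z_i$ are independent with means $\tau Y_i$. Thus $Z$ is a noisy copy of $Y$, so $H(Z)\ge H(Y)$, and
\begin{equation}\label{eq:Ilow}
I(X;Z)=H(Z)-p(\ln2-\psi(\tau))\ge\tau^2n/2-o(\tau^2n),
\end{equation}
where we used $\tau^2n\ge n^{3/4}$.

For an upper bound, let $v_j=\E[X_j\mid Z,X_{[n]\setminus\{j\}}]$ and $\bar v_j=\E[v_j\mid Z,\F^j]$. The mean of $X_j$ given $(Z,t_1,\dots,t_n,X_{S(t_j)})$ equals the mean of $v_j$, and hence of $\bar v_j$, given the same variables. The chain rule in the order of the $t_j$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:Iup}
I(X;Z)\le n\ln2-H(X\mid Z)\le\sum_j\E\psi(\bar v_j).
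\end{equation}

Write $v_j=\tau\ip Z{b_j}+e_j$, and condition on $X_{[n]\setminus\{j\}}$, which determines $s_j$ and $b_j$. If $s_j$ is finite then $X_j$ is a fair sign, and $Z$ contains $s_j$ independent noisy copies of it. For $s_j\le D$, Bayes' rule gives $v_j=\tanh(\ip Z{b_j}\tanh^{-1}\tau)$, so $e_j=O(\tau^3D^3)$. For $D<s_j\le D^7$, the conditional mean of $e_j^2/2=v_j^2/2$ is at most the information that these copies carry about $X_j$, which is at most $s_j\psi(\tau)$. For $s_j>D^7$ we use $|e_j|\le1$. By~\eqref{eq:gap},
\[
\sum_j\E e_j^2=O(n\tau^6D^6)+o(\tau^2n)+O(n/D^7)=o(\tau^2n).
\]
Given $\F^j$, the vector $Z$ is independent of $X$. Hence $\bar v_j=\tau\ip Z{a_j}+\bar e_j$, where $\sum_j\E\bar e_j^2=o(\tau^2n)$ and $|\bar e_j|\le2$. Also,
\[
\E\ip Z{a_j}^2\le\E\|a_j\|^2+\E\Big(\sum_{i\in T}a_{ij}\Big)^2
\le\E\|a_j\|^2+D\,\E\sum_{i\in T}b_{ij}\le\E\|a_j\|^2+\tau D^2 .
\]
Since $\sum_j\E\|a_j\|^2\le\Lambda n$, the Cauchy--Schwarz inequality yields
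\[
\sum_j\E\bar v_j^2\le\tau^2\sum_j\E\|a_j\|^2+o(\tau^2n).
\]
Finally, $\bar v_j^4\le8\tau^4D^4+32\bar e_j^2$, so $\sum_j\E\bar v_j^4=o(\tau^2n)$. Combining these bounds with \eqref{eq:psi}, \eqref{eq:Ilow} and~\eqref{eq:Iup} completes the proof.~\IEEEQED

The next identity is the heart of the argument. Its proof gives an approximate version of the discrete Clark--Ocone representation of $Y$.

\begin{proposition}\label{prop:id}
Let $M$ be a random variable, possibly involving additional randomness, with $H(M)=o(n/D^2)$. Let $R$ be a symmetric $V\times V$ matrix that is determined by $M$ and has operator norm $O(1)$. Then
\begin{equation}\label{eq:id}
\sum_j\E\ip{a_j}{Ra_j}=\E\tr R+o(n).
\end{equation}
\end{proposition}

{\sl Proof of Prop.~\ref{prop:id}.}
Let $\eta_j=\E[X_j\mid M,\F^j]$. By the chain rule,
\[
\sum_j\E\psi(\eta_j)=n\ln2-H(X\mid M,\omega,Y_T)\le O(1)+H(M)+\tau n=o(n/D^2).
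\]
By \eqref{eq:psi} and Cauchy--Schwarz, $D\sum_j\E|\eta_j|=o(n)$. Put $U=\sum_ja_j(X_j-\eta_j)$. Given $(M,\omega,Y_T)$, its terms are martingale differences in the order of the $t_j$, and $X_j-\eta_j$ has conditional variance $1-\eta_j^2$. As $\|a_j\|^2\le D$, we get
\begin{equation}\label{eq:U}
\E\|U\|^2\le\sum_j\E\|a_j\|^2,\qquad \E\ip U{RU}=\sum_j\E\ip{a_j}{Ra_j}+o(n).
\end{equation}

Let $G_j$ be the event that $s_j\le D$ and $b_j$ vanishes on $T$. For fixed $\omega$, flipping $X_j$ is a measure-preserving involution of $G_j$. It changes neither $Y_T$ nor $X_{S(t_j)}$, so it preserves $a_j$. Averaging over it and using~\eqref{eq:mono} gives
\[
\E[X_j\ip Y{a_j};G_j]=\E[\ip{b_j}{a_j};G_j].
\]
Both integrands are bounded by $D$ everywhere. By \eqref{eq:short} and~\eqref{eq:gap}, $\sum_j(1-\Pr(G_j))\le o(n/D)+\tau\Lambda n=o(n/D)$. Therefore
\[
\E\ip YU=\sum_j\E\ip{b_j}{a_j}+o(n)=\sum_j\E\|a_j\|^2+o(n).
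\]
Together with \eqref{eq:U} and Prop.~\ref{prop:energy}, this gives
\[
\E\|Y-U\|^2\le p-\sum_j\E\|a_j\|^2+o(n)\le o(n).
\]

Since $H(Y\mid M)\ge p\ln2-o(n)$, applying~\eqref{eq:marton} for each value of $M$ produces a uniform $Y'$, independent of $M$, with $\E\|Y-Y'\|^2=o(n)$. Hence $\E\ip U{RU}=\E\ip{Y'}{RY'}+o(n)=\E\tr R+o(n)$.~\IEEEQED

To use~\eqref{eq:id} we must locate the large $a_{ij}$ with little entropy. The following general lemma does this. It combines the use of hypercontractivity in~\cite{kkl,friedgut} with the idea of describing a set by a short fingerprint~\cite{kw}.

\begin{lemma}\label{lem:cont}
Let $\mathcal E$ be a finite set, and for each $x\in\{\pm1\}^n$ let $B(x)\subseteq\mathcal E$ have at most $b$ elements. Let $0<\gamma<1$, and let $\ell$ be a positive integer. There is a family $\mathcal C$ of at most $(|\mathcal E|+1)^\ell$ sets, each of size at most $b/\gamma$, with the following property. Let $x$ be uniform, let $S$ contain each index independently with probability $s<1$, and let $L\subseteq\mathcal E$ be any function of $(S,x_S)$ with $|L|\le b$. Then for every $d>0$, except with probability at most $(\gamma^{(1-s)/4}b/d)^\ell$, some member of $\mathcal C$ contains all but at most $d$ elements of $B(x)\cap L$.
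\end{lemma}

{\sl Proof of Lemma~\ref{lem:cont}.}
For a tuple $\mathbf e$ of elements of $\mathcal E$, let $\mu(\mathbf e)$ and $\nu(\mathbf e)$ be the probabilities that all its elements lie in $B(x)$ and in $L$, respectively. Put $\Gamma(\mathbf e)=\{e:\mu(\mathbf e,e)>\gamma\mu(\mathbf e)\}$. Since $\sum_e\mu(\mathbf e,e)\le b\mu(\mathbf e)$, this set has at most $b/\gamma$ elements. Let $\mathcal C$ consist of the sets $\Gamma(\mathbf e)$ for tuples of length less than $\ell$.

Call an $\ell$-tuple \emph{rare} if $\mu(\mathbf e)\le\gamma^\ell$. Suppose that every member of $\mathcal C$ misses more than $d$ elements of $B(x)\cap L$. Starting from the empty tuple, repeatedly append an element of $(B(x)\cap L)\setminus\Gamma(\mathbf e)$. This produces at least $d^\ell$ rare tuples in $B(x)\cap L$.

On the other hand, by Cauchy--Schwarz and~\eqref{eq:hyper}, a given rare tuple lies in $B(x)\cap L$ with probability at most
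\[
\mu(\mathbf e)^{1/(1+s)}\nu(\mathbf e)^{1/2}\le\gamma^{\ell(1-s)/4}\sqrt{\mu(\mathbf e)\nu(\mathbf e)}.
\]
Each of $\mu$ and $\nu$ sums to at most $b^\ell$ over all $\ell$-tuples. So the expected number of rare tuples in $B(x)\cap L$ is at most $\gamma^{\ell(1-s)/4}b^\ell$. The result follows from Markov's inequality.~\IEEEQED

We refer to $(i,j)\in V\times[n]$ as the \emph{entry} in row $i$ and column $j$.

\begin{lemma}\label{lem:cover}
Fix $t\in[0,1)$ and $\alpha,\theta\in(0,1)$, and let $L_t=\{(i,j):\E[b_{ij}\mid\F_t]\ge\alpha\}$. There is a random set $\Gamma$ of $O(n)$ entries such that $H(\Gamma)=o(n/D^2)$ and, for large $n$, $\Pr(|L_t\setminus\Gamma|>\theta n)\le\theta$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:cover}.}
Let $K=4\Lambda/(\alpha\theta)$. Define $B(x)$ as the set of entries with $b_{ij}=1$ when $X=x$, if $x\in W$ and this set has at most $Kn$ elements. Otherwise put $B(x)=\emptyset$. Let $L=L_t$ if $\sum_{i,j}\E[b_{ij}\mid\F_t]\le\alpha Kn/2$, and $L=\emptyset$ otherwise. Then $|L|\le Kn$. By Markov's inequality, $\Pr(L\ne L_t)\le\theta/2$, and each element of $L$ lies in $B(X)$ with probability at least $\alpha/2$ given $\F_t$.

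Choose a constant integer $r\ge1$ with $K(1-\alpha/2)^r\le\theta^2/8$. Draw $X^{(1)},\dots,X^{(r)}$ independently from the law of $X$ given $\F_t$. Except with probability $\theta/4$, the sets $B(X^{(u)})$ cover all but $\theta n/2$ elements of $L$.

Apply Lemma~\ref{lem:cont} with $b=Kn$, $s=t$, $d=\theta n/(2r)$, $\ell=\lceil3\tau n\rceil$, and a constant $\gamma$ such that $\gamma^{(1-t)/4}b/d\le1/2$. For fixed $T$ and a fixed value of $Y_T$, the set $L$ is a function of $(S(t),X_{S(t)})$, which we extend by $\emptyset$ to impossible arguments. Take a union bound over the values of $Y_T$, and pass from the uniform measure on the cube to that on $W$. Given $T$, the failure probability is at most $(2^n/|W|)2^{|T|-\ell}$. This is $o(1)$ when $|T|\le2\tau n$, which holds with probability $1-o(1)$.

Each pair $(L,X^{(u)})$ has the law of $(L,X)$. So, with probability $1-o(1)$, for every $u$ some member of $\mathcal C$ contains all but $d$ elements of $B(X^{(u)})\cap L$. Let $\Gamma$ be the union of these $r$ members, or $\emptyset$ in case of failure. Then $|\Gamma|\le rKn/\gamma$, and the required probability bound holds. Finally, $H(\Gamma)=O(\tau n\ln n)=o(n/D^2)$, because $D\ge\ln^2n$.~\IEEEQED

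We also need the predictions at intermediate times. Let
\[
a_j(t)=\E[b_j\mid\omega,Y_T,X_{S(t)\setminus\{j\}}],\qquad0\le t\le1 .
\]
This process is a martingale in $t$, it is independent of $t_j$, and $a_j=a_j(t_j)$.

\begin{proposition}\label{prop:max}
$\sum_j\E\max_ia_{ij}\ge n-o(n)$.
\end{proposition}

{\sl Proof of Prop.~\ref{prop:max}.}
Fix small constants $\alpha,\theta$ and a large integer $h$. Let $\tilde a_j=a_j(\lfloor ht_j\rfloor/h)$. The function $q_j(t)=\E\|a_j(t)\|^2$ is non-decreasing and at most $\E\|b_j\|^2$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:grid}
\sum_j\E\|a_j-\tilde a_j\|^2=\sum_j\int_0^1\big(q_j(t)-q_j(\lfloor ht\rfloor/h)\big)\,dt\le\Lambda n/h .
\end{equation}
The set $\tilde L=\{(i,j):\tilde a_{ij}\ge\alpha\}$ is contained in the union of the sets $L_t$ for $t=0,1/h,\dots,(h-1)/h$. Apply Lemma~\ref{lem:cover} to each of them with $\theta/h$, and take the union. We obtain a constant $C$ and a random set $\Gamma$ with $|\Gamma|\le Cn$ and $H(\Gamma)=o(n/D^2)$, such that the event $\mathcal B=\{|\tilde L\setminus\Gamma|>\theta n\}$ has probability at most $\theta$. We use Prop.~\ref{prop:id} with $M=(\Gamma,1_{\mathcal B})$.

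Define the \emph{mass} of a random set of entries as the expected sum of $a_{ij}^2$ over it. By Prop.~\ref{prop:energy}, the total mass is at least $n-o(n)$. We discard the following entries.
\begin{enumerate}
\item All entries, if $\mathcal B$ occurs. By~\eqref{eq:id}, with $R$ equal to $1_{\mathcal B}$ times the identity, their mass is at most $\theta n+o(n)$.
\item Entries with $a_{ij}<2\alpha$. Their mass is at most $2\alpha\Lambda n$.
\item Other entries outside $\tilde L$. These satisfy $a_{ij}\le2(a_{ij}-\tilde a_{ij})$, so by~\eqref{eq:grid} their mass is at most $4\Lambda n/h$.
\item Entries of $\tilde L\setminus\Gamma$, if $\mathcal B$ does not occur. Their mass is at most $\theta n$.
\item Entries in rows that contain more than $C/\theta$ elements of $\Gamma$. There are at most $\theta n$ such rows. By~\eqref{eq:id}, with $R$ the coordinate projection onto them, their mass is at most $\theta n+o(n)$.
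\end{enumerate}

Let $\Gamma_j$ be the set of rows $i$ that were not discarded in 5) and satisfy $(i,j)\in\Gamma$. Let $k_j$ count the $i\in\Gamma_j$ with $a_{ij}\ge2\alpha$. At most $k_j$ entries of column $j$ survive. Define $R$ by
\[
R_{ii}=0,\qquad R_{il}=\sum_{j:\ i,l\in\Gamma_j}\frac1{|\Gamma_j|}\quad(i\ne l).
\]
This matrix is symmetric and nonnegative with row sums at most $C/\theta$, so its norm is $O(1)$. Its trace is zero. Since the $a_j$ are nonnegative, \eqref{eq:id} gives
\[
2\alpha^2\,\E\sum_{j:\ k_j\ge2}\frac{k_j^2}{|\Gamma_j|}\le\sum_j\E\ip{a_j}{Ra_j}=o(n).
\]
As $\sum_j|\Gamma_j|\le Cn$, Cauchy--Schwarz implies $\E\sum_{j:\,k_j\ge2}k_j=o(n)$. The surviving entries in these columns thus have mass $o(n)$. Every other column has at most one surviving entry. Consequently,
\[
\sum_j\E\max_ia_{ij}\ge(1-3\theta-2\alpha\Lambda-4\Lambda/h)n-o(n).
\]
Since $\alpha$, $\theta$ and $h$ were arbitrary, the proposition follows.~\IEEEQED

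{\sl Proof of Thm.~\ref{thm:main}(c).}
The function $\rho(t)=\frac1n\sum_j\E\max_ia_{ij}(t)$ is at most one, and it is non-decreasing by Jensen's inequality. By Prop.~\ref{prop:max}, its integral over $[0,1]$ is $1-o(1)$. Hence $\rho(\eps/8)=1-o(1)$.

Put $S=S(\eps/8)$, and let $\iota(j)$ be the first row that maximizes $a_{ij}(\eps/8)$. The map $\iota:[n]\to V$ is determined by $(S,T,X_S,Y_T)$. The expected number of $j$ with $b_{\iota(j)j}=1$ is $n-o(n)$. So there is $\kappa=o(1)$ such that, with probability $1-o(1)$, we have $|S|+|T|\le\eps n/4$ and
\begin{equation}\label{eq:copy}
Y_{\iota(j)}=X_j\quad\text{for all but at most $\kappa n$ indices }j .
\end{equation}
Recall that $\Pr(X\in A)=\Omega(1)$. Fixing suitable $S$ and $T$, and then the most common value of $(X_S,Y_T)$, we obtain a set $A'\subseteq A$ of size $\Omega(2^{n-\eps n/4})$ on which \eqref{eq:copy} holds with one fixed map $\iota$.

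A state $x\in A'$ is determined by the coordinates of $F(x)$ in the image of $\iota$, together with the exceptional set in~\eqref{eq:copy}. There are $2^{o(n)}$ possible exceptional sets, so this image has at least $n-\eps n/4-o(n)$ elements. For each $i$ in it, choose one $j$ with $\iota(j)=i$ and put $w_i(x)=x_j$. Complete $w$ to a positive wiring. On $A'$ we have $\dist(F(x),w(x))\le\eps n/4+o(n)$. For large $n$, then, $w$ explains at least $2^{(1-\eps)n}$ states of $A$. Lemma~\ref{lem:greedy} completes the proof.~\IEEEQED

Only surjectivity was used, so the theorem also applies outside control theory. The description of monotone bijections is the reason that one-way permutations cannot be monotone~\cite{guo}. An approximate version of it holds for any bounded number of negations.

\begin{corollary}\label{cor:neg}
Fix $m\ge1$ and $\eps\in(0,1)$, and let $p$ be large. Let $P$ be a bijection of the $p$-dimensional cube computed by a circuit of AND and OR gates and at most $m$ NOT gates. Then there is a family of at most $2^{\eps p}$ coordinate permutations such that all but at most $\eps2^p$ points $z$ satisfy $\dist(P(z),\pi(z))\le\eps p$ for some $\pi$ in the family.
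\end{corollary}

{\sl Proof of Corollary~\ref{cor:neg}.}
Replace the output of each NOT gate by a new variable. This gives a monotone map $F$ of $p+m$ variables such that $P(z)=F(z,u(z))$ for a suitable $u(z)$. Apply Thm.~\ref{thm:main}(c) with $\eps/2$. In each wiring, reconnect the at most $m$ outputs that read a new variable to unused coordinates of $z$.~\IEEEQED

\subsection{A Counterexample with $O(\log\log n)$ Inputs}\label{sec:counter}
A monotone map may be arbitrary on an antichain, a fact used in~\cite{smale} to embed general Boolean dynamics in cooperative systems. An antichain with $2^p$ states needs about $\frac12\log_2n$ additional variables, so one might expect Thm.~\ref{thm:main}(c) to hold up to that many inputs. It fails much earlier. The construction uses random monotone DNFs, as in~\cite{talagrand}, but with terms of logarithmic width.

\begin{theorem}\label{thm:counter}
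For every large $n$ there is a controllable monotone BCN with $n$ SVs and $O(\log\log n)$ inputs that has the following property. For any family of at most $2^{n/10}$ wirings, only $o(2^p)$ targets $y$ have a predecessor $x$ with $\dist(y,w(x))\le n/10$ for some $w$ in the family.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:counter}.}
Here we use the values $0,1$, identify vectors with sets, and write $|x|$ for the weight. Let $m_0=\lceil2\log_2\ln n\rceil$ and $m=2m_0$. A state is $(z,u,\sigma)$, where $z\in\{0,1\}^p$, and $u,\sigma\in\{0,1\}^{m_0}$ are directly controlled. Write $x=(z,u)$, $N=p+m_0$, $N_0=\lfloor N/2\rfloor$, and $K=\lceil C\ln n\rceil$ for a large constant $C$. Let
\[
\mathcal A=\{x:\big||x|-N_0\big|\le\sqrt N/K\}.
\]

{\it A random monotone map.}
Let $\lambda=\ln2/\binom{N_0}K$. For each $i\le p$, select every $K$-subset of $[N]$ independently with probability $1-e^{-\lambda}$. Put $G_i(x)=1$ if $x$ contains a set selected for $i$. On $\mathcal A$,
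\[
q(x):=\Pr(G_i(x)=0)=e^{-\lambda\binom{|x|}K}=\tfrac12+O(N^{-1/2}).
\]
Let $x,x'\in\mathcal A$ be at distance $d$. One of them has at least $d/2$ elements outside the other, and at most a fraction $e^{-Kd/(2N)}$ of its $K$-subsets lie in both. Thus $(G_i(x),G_i(x'))$ takes one of the values $(0,1)$, $(1,0)$ with probability $\Omega(\min(1,Kd/N))$. If $p/3\le|y|\le2p/3$, it follows that
\begin{equation}\label{eq:near}
\Pr(G(x')=y\mid G(x)=y)\le e^{-c\min(N,Kd)}
\end{equation}
for an absolute constant $c>0$.

Choose a constant $\beta>0$ such that balls of radius $\beta N$ have at most $\min(e^{cN/2},2^{p/2})$ points. Call $x,x'$ \emph{far} if $d>\beta N$. Take $C$ so large that the following two statements hold. First, the bounds~\eqref{eq:near} sum to $o(1)$ over all $x'\ne x$ that are not far from $x$. Second, for a far pair, the probability that some set selected for $i$ lies in both points is at most $n^{-22}$.

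{\it The image is large.}
Fix $y$ with $p/3\le|y|\le2p/3$, and let $J$ be the number of $x\in\mathcal A$ with $G(x)=y$. If $|y|\ge p/2$, consider the points of $\mathcal A$ with $|x|\ge N_0$, and otherwise those with $|x|\le N_0$. There are $\Omega(2^N/K)$ of them, and each satisfies
\[
\Pr(G(x)=y)\ge\big(q(x)(1-q(x))\big)^{p/2}=\Omega(2^{-p}).
\]
Hence $\E J=\Omega(2^{m_0}/K)\to\infty$. For a far pair, $\Pr(G(x)=G(x')=y)$ is at most $(1+O(n^{-22}))^p$ times the product of the individual probabilities. Therefore $\E J^2\le(1+o(1))(\E J+(\E J)^2)$, and $\Pr(J>0)\ge1/2$.

{\it No wiring fits.}
Fix any map $w:\mathcal A\to\{0,1\}^p$, and call $x$ \emph{good} if $\dist(G(x),w(x))\le n/10$. Let $r=\lceil20\log_2n\rceil$, and consider $r$ pairwise far points of $\mathcal A$. Except with probability $r^2n^{-22}\le2^{-r}$, the values of $G_i$ on them are decided by sets that lie in only one of the points. These sets give independent bits with means $1/2+o(1)$. So each pattern of $r$ values has probability at most $(1/2+o(1))^r$. A ball of radius $n/10$ contains at most $2^{p/2}$ targets. The expected number of pairwise far $r$-tuples of good points is therefore at most
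\[
2^{Nr}\,2^{pr/2}\,(1/2+o(1))^{pr}=2^{(1/2+o(1))pr}.
\]
If there are $2^{0.6p}$ good points, then there are at least $(2^{0.6p}/2)^r$ such tuples. This has probability at most $n^{-(2-o(1))n}$, while the number of wirings is at most $(2n)^n$.

{\it The network.}
Let $F$ be all-zeros when $|\sigma|<\lfloor m_0/2\rfloor$ and all-ones when $|\sigma|>\lfloor m_0/2\rfloor$. Call the remaining values of $\sigma$ \emph{modes}. There are more than $\log_2n+4$ modes, and they form an antichain. So $F$ is monotone if it is monotone in $x$ in each mode. A monotone map on consecutive layers is always extended by all-zeros below them and all-ones above them.

In $\lceil\log_2n\rceil$ modes, use independent copies of $G$ restricted to $\mathcal A$. By the last two steps, they can be chosen so that the set $E$ of targets missed by all of them has at most $3\cdot2^p/n$ elements, and every wiring has fewer than $2^{0.6p}$ good points in each of these modes. In one further mode, map the middle layer of $z$ onto $E\cup\{0\}$. This is possible since that layer has $\Omega(2^p/\sqrt n)$ points.

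Let $\mathcal A'=\{z:\big||z|-p/2\big|\le2\sqrt N/K\}$. In a \emph{shift mode}, output $(u_1,z_1,\dots,z_{p-1})$ if this word is in $\mathcal A'$, all-zeros if it is too light, and all-ones if it is too heavy. In all other modes, output a fixed word of $\mathcal A'$.

This network is controllable. A constant mode brings $z$ into $\mathcal A'$. The shift mode can rotate $z$, and can flip a bit whenever the result stays in $\mathcal A'$, so it reaches all of $\mathcal A'$. Every target has a predecessor with $z\in\mathcal A'$, and the last input sets $u$ and $\sigma$ as desired.

Finally, $\mathcal A'$, $E$ and the two constant words account for $o(2^p)$ targets. All predecessors of any other target use a copy of $G$, with $x\in\mathcal A$. A family of $2^{n/10}$ wirings fits at most $2^{n/10}\lceil\log_2n\rceil2^{0.6p}=o(2^p)$ such states.~\IEEEQED

\subsection{An Approximation Algorithm for Bounded Degrees}
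We return to Problem~\ref{prob:min}. Algorithm~\ref{alg} cuts the network into shift registers, and runs in time linear in the size of the dependency graph.

\begin{algorithm}
\caption{Selecting a set $\I^*$ of directly controlled SVs}\label{alg}
\begin{algorithmic}[1]
\State select every node whose in-degree is not one
\State among unselected nodes with the same in-neighbor, select all but one
\State select one node on every cycle of unselected nodes
\State \Return the set $\I^*$ of selected nodes
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Consider a BN with in-degrees at most $k$ and out-degrees at most $d$, whose update functions are all monotone or all NCFs. Let $m$ be the optimum in Problem~\ref{prob:min}. Then $\I^*$ makes the network controllable, and $|\I^*|\le(d+4)C_0^km$.
\end{corollary}

{\sl Proof of Corollary~\ref{cor:alg}.}
Controlling $\I^*$ leaves disjoint shift registers, possibly with negations, each with its own input. Such a system is controllable.

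Apply Thm.~\ref{thm:exact} to an optimal set $\I$. At most $dC_0^km$ functions read a fixed variable. So at least $n-m-(d+1)C_0^km$ update functions are literals of distinct variables already in the original network. Steps 1 and 2 leave at least this many nodes unselected.

A cycle of length $\ell$ in Step 3 that avoids $\I$ evolves autonomously. Controllability forces it to run through all its states with period $2^\ell$. Two such cycles, of lengths $\ell\le\ell'$, would visit only $2^{\ell'}$ of their joint states. Hence Step 3 selects at most $m+1$ nodes, and the bound follows.~\IEEEQED

In particular, for bounded degrees, all monotone networks and all NCF networks on a given dependency graph need the same number of inputs, up to a constant factor.

\section{Conclusions}\label{sec:conc}
The shift registers found in~\cite{wme} reflect a general constraint. A large controllable network with monotone rules and a bounded number of inputs can enter a typical state only by moving almost all of its bits along one of subexponentially many wirings. For NCFs and for sparse monotone rules this persists with many more inputs.

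Thm.~\ref{thm:main} concerns the last transition into a typical target. It does not describe the dynamics on exceptional states, and it is not a sufficient condition for controllability. The main open question is the largest growth rate of $m$ for which part~(c) remains true. Thm.~\ref{thm:counter} shows that it is $O(\log\log n)$. It would also be of interest to find the best power of $k$ in part~(b).

\end{document}
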